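# Rate–Dimension Trade-offs for Strongly Convex Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong indirect elicitation characterizes when a strongly convex, differentiable surrogate is calibrated, but not how fast its regret transfers to the target. We ask which rates are attainable in a given prediction dimension, and show that the regret exponent counts rounds of adaptivity. For any target, a smooth, strongly convex surrogate on $\mathbb R^d$ with exponent above $1/(2j+2)$ yields a protocol that breaks the target's ties with $d$ linear queries in $j$ rounds. Conversely, for ordinal targets with a void label, a $j$-round search yields a surrogate with exponent $1/(2j)$. For slightly smoothed ordinal regression with $k$ levels and a void label, the two bounds match exactly. Exponent $1/2$ costs $k-1$ dimensions, exponent $1/4$ costs about $2\sqrt k$, exponent $1/6$ costs about $3k^{1/3}$, and calibration alone costs $\lceil\log_2(4k/3)\rceil$. Intermediate exponents save nothing.

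## 1 Introduction

A discrete prediction problem is usually solved by minimizing a convex surrogate on $\mathbb R^d$ and linking the result to a discrete report. Khurana, Thilagar, Kimpara and Frongillo [8] showed that a strongly convex, differentiable surrogate is calibrated exactly when it satisfies *strong indirect elicitation* (strong IE). They were led to this condition by a surrogate that fails to be calibrated because its Jacobian loses rank at one optimal report.

Strong IE is qualitative. A learning guarantee also needs a bound of the form
$$\text{target regret}\le C\,(\text{surrogate regret})^{\alpha}.$$
For smooth, strongly convex surrogates, $\alpha$ cannot exceed $1/2$ [7]. Least squares attains $1/2$ by estimating all expected loss differences, which can take many dimensions. *Can a slower rate buy a smaller dimension, and at what exchange rate?*

It can, and the mechanism is a controlled loss of rank in the Jacobian. The table gives the exact trade-off for the target of Theorem 4(a) with $k=1000$ levels. Below dimension 11, no smooth, strongly convex surrogate is calibrated.

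| Exponent | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 | 1/12 | 1/14 | 1/16 | 1/18 |
|---|---|---|---|---|---|---|---|---|---|
| Least dimension | 999 | 62 | 27 | 19 | 15 | 14 | 13 | 12 | 11 |

**Theoretical Contributions.** We first turn a surrogate for an arbitrary target into a query protocol. The dimension bounds the number of queries, and the exponent bounds the number of rounds (Theorem 1). We then give a quantitative form of strong IE that certifies an exponent from the surrogate's minimizers alone (Theorem 2). With it we turn search trees into surrogates (Theorem 3). Together these results determine the least dimension for every exponent on an explicit family of targets (Theorem 4).

**Significance for Design.** Reducing dimension while preserving strong IE can force an arbitrarily small exponent, whatever link is used. On the other hand, accepting a fourth-root rate can reduce the dimension from $k-1$ to about $2\sqrt k$. We also obtain a rank test that rules out every exponent above $1/4$ (§4).

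**Related Work.** The closest result is that of Frongillo and Waggoner [7], who rule out exponents above $1/2$ by perturbing a tie. Our Theorem 1 starts from the same perturbation and gives their conclusion on exponents when $j=0$. Square-root rates are known for quadratic surrogates [3, 11] and standard multiclass families [9]; see [1] for proper losses. Smooth surrogates can attain linear rates by giving up strong convexity [2, 10]. To our knowledge, no earlier result shows that a dimension constraint forces an exponent strictly between $0$ and $1/2$.

The dimension bounds of [5, 12, 14] apply to all convex surrogates and ignore the rate. They cannot exceed $1$ on our ordinal targets, which are orderable [8, Theorem 4]. Finocchiaro, Ganson and Khurana [6] construct one-dimensional Lipschitz properties when the target's boundaries are separated, whereas ours meet at a vertex of the simplex. The use of strong IE for dimension lower bounds was proposed in [8].

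Two of our ideas have precedents elsewhere. Simulating a first-order method by queries to a distribution is standard in statistical query theory [4]. Our adversaries adapt the disjoint-support idea behind Sikorski's proof that bisection is optimal for linear information [13].

## 2 Background and Preliminaries

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $\ell:[k]\to\mathbb R^n$ | Target loss | $L:\mathbb R^d\to\mathbb R^n$ | Surrogate loss |
| $\Delta$ | Simplex on the $n$ labels | $\psi:\mathbb R^d\to[k]$ | Link |
| $\gamma(p)$ | Minimizers of $\langle p,\ell(\cdot)\rangle$ | $\Gamma(p)$ | Minimizers of $\langle p,L(\cdot)\rangle$ |
| $\gamma_r$ | $\{p:r\in\gamma(p)\}$ | $G(u)$ | The $n\times d$ Jacobian $\nabla L(u)$ |

### 2.1 Surrogates, Calibration and Exponents

Targets are *non-redundant*: each report is uniquely optimal for some $p$. Norms are Euclidean or spectral unless marked. The regrets are
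$$R_\ell(r,p)=\langle p,\ell(r)\rangle-\min_{r'}\langle p,\ell(r')\rangle,\qquad R_L(u,p)=\langle p,L(u)\rangle-\inf_{v}\langle p,L(v)\rangle .$$

The surrogate *indirectly elicits* $\ell$ if some link has $\psi(u)\in\gamma(p)$ whenever $u\in\Gamma(p)$. It is *calibrated* if some link has $\inf\{R_L(u,p):\psi(u)\notin\gamma(p)\}>0$ for every $p$.

**Definition 1 (Regular).** $L$ is *regular* if, for some $0<\mu\le\beta$, every component is $\mu$-strongly convex with a $\beta$-Lipschitz gradient.

For regular $L$, the map $\Gamma$ is single-valued and continuous. By [8, Theorem 3], such an $L$ is calibrated if and only if it satisfies *strong IE*, meaning that $\Gamma(p)=\Gamma(q)$ implies $\gamma(p)=\gamma(q)$.

**Definition 2 (Exponent).** $L$ *has exponent* $\alpha\in(0,1]$ if there are a link $\psi$ and a constant $C$ with $R_\ell(\psi(u),p)\le C\,R_L(u,p)^\alpha$ for all $u,p$.

By Jensen's inequality, the same bound then holds for excess risks. Exponent $\alpha$ implies calibration. It also implies every smaller exponent, since $R_\ell$ is bounded.

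### 2.2 Ordinal Targets and Query Protocols

**Definition 3 (Ordinal target with a void label).** Such a target has a label $0$ with $\ell(r)_0=0$ for all $r$, and its differences $c_i=\ell(i+1)-\ell(i)$ satisfy $(c_1)_y<\dots<(c_{k-1})_y$ for every label $y\ne0$.

The void label models examples that are not scored, such as a rating marked "not applicable". Write
$$f_i(p)=\langle p,c_i\rangle,\qquad \tau(p)=1-p_0 .$$
When $\tau>0$, the sequence $f_i$ is strictly increasing and its sign change locates the optimal report. At the vertex $e_0$ all reports tie.

Our main example is absolute error with label smoothing $\eta\in(0,1/2)$:
$$\ell^\eta(r)_0=0,\qquad \ell^\eta(r)_y=(1-\eta)|r-y|+\frac\eta k\sum_{y'=1}^k|r-y'|\quad(y\in[k]).$$

**Definition 4 (Protocol).** Let $S\subseteq[k]$. A protocol for $S$ has an unknown input $q\in\mathbb R^n_{\ge0}$ with $\|q\|_1\le1$. In each round it chooses one or more vectors $w$, depending on earlier answers, and learns each $\langle w,q\rangle$ exactly. It then outputs some $r\in S$. Its *error* is the supremum over inputs of $\max_{r'\in S}\langle q,\ell(r)-\ell(r')\rangle$. A *$(j,d)$-protocol* uses at most $j$ rounds and at most $d$ queries in total.

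## 3 Motivating Example and Main Results

### 3.1 A fourth-root rate can save dimensions

**Example 1.** Take an ordinal target with a void label and $k=6$. Least squares estimates the five numbers $f_1,\dots,f_5$. A search needs only three: it reads $f_2$ and $f_4$, and then one of $f_1,f_3,f_5$.

To imitate the search, let $u=(u_1,u_2,z)$ and $x=u_2-u_1$, and consider the expected loss
$$\tfrac12\|u\|^2-f_2u_1-f_4u_2-\varepsilon\,x\,z\,f_{i(u)} .$$
Here $i(u)$ is $1$, $3$ or $5$ when the signs of $(u_1,u_2)$ are $(+,+)$, $(-,+)$ or $(-,-)$. These three regions meet at the origin. The factor $x$ lets us blend them with bounded curvature, and it makes the Jacobian lose rank there.

At the optimum, $x$ has order $\tau$ and $z=\varepsilon xf_i$. An error $\delta$ in the report therefore leaves $f_i$ uncertain by about $\delta/\tau$. The target regret is also $O(\tau)$, and $\min(\tau,\delta/\tau)\le\sqrt\delta$. Since the surrogate regret has order $\delta^2$, this suggests exponent $1/4$. Theorem 3 confirms it. Theorem 4 shows that any better exponent can require all five dimensions.

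### 3.2 A fast rate implies few rounds

Our first result applies to every target. Its hypotheses on curvature are local, and a regular surrogate satisfies them at every $p^*$.

**Theorem 1.** *Let $L:\mathbb R^d\to\mathbb R^n$ have convex components with locally Lipschitz gradients. Let $p^*\in\Delta$, and suppose $\langle p^*,L\rangle$ is strongly convex near a minimizer $u^*$. Assume either that*

*(a) $L$ has exponent $\alpha>1/(2j+2)$ for an integer $j\ge0$, or*

*(b) $L$ indirectly elicits $\ell$ and $j=d$.*

*Then for every $\epsilon>0$ there is a $(j,d)$-protocol for $\gamma(p^*)$ with error at most $\epsilon$. If $j\ge1$, its first round queries a basis of the column space of $G(u^*)$.*

*Proof sketch.* Minimize $\langle p^*+\lambda q,L\rangle$ for small $\lambda$. A gradient consists of $d$ linear queries to $q$, and each round improves the accuracy by a factor $O(\lambda)$. After $j$ rounds the surrogate regret is $O(\lambda^{2j+2})$. The target regret is then $o(\lambda)$, which is enough to break the tie. To use only $d$ queries in total, we query singular vectors of the Jacobian in decreasing order, cutting at spectral gaps. The subspace already queried barely moves afterwards. See Appendix A.

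### 3.3 A quantitative form of strong IE

If $\ell(r)-\ell(r')=G(u)w$, then $r$ and $r'$ have equal expected loss wherever $u$ is optimal. The size of $w$ controls the rate.

**Theorem 2.** *Let $L$ be regular, let $j\ge1$, and let $N:\mathbb R^d\to[0,\infty)$ be $1$-Lipschitz. Suppose there is an $M$ such that, for every $p\in\Delta$ and $u=\Gamma(p)$:*

*(i) if $r,r'\in\gamma(p)$, then $N(u)^{j-1}(\ell(r)-\ell(r'))=G(u)w$ for some $\|w\|\le M$, where $0^0=1$;*

*(ii) $R_\ell(r,p)\le M\,N(u)$ for all $r$.*

*Then $L$ has exponent $1/(2j)$.*

*Proof sketch.* We use the projection link of [8]. Where $N$ is small, (ii) bounds the regret. Elsewhere we walk from a distribution supporting the linked report to $p$, and apply (i) at each tie on the way. See Appendix B.

### 3.4 Few rounds imply a fast rate for ordinal targets

A round with $b-1$ probes splits an interval into $b$ parts. Accordingly, define
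$$D_j(k)=\min\Big\{\sum_{t=1}^j(b_t-1)\;:\;b_t\in\mathbb Z_{\ge1},\ \ b_1\ge3,\ \ \prod_{t=1}^jb_t\ge k\Big\}.$$
The constraint $b_1\ge3$ comes from strong IE at $e_0$, as a single probe cannot distinguish that vertex from an ordinary tie.

**Theorem 3.** *Let $k\ge3$ and $j\ge1$. Every ordinal target with a void label has a regular surrogate of dimension $D_j(k)$ with exponent $1/(2j)$. The ratio $\beta/\mu$ can be made arbitrarily close to $1$.*

*Proof sketch.* Extend Example 1 along a search tree, with all nodes of one depth sharing their coordinates. The coordinates of depth $t$ carry the factor $x^{t-1}$. At a tie only one path of the tree is active, so Theorem 2 can be checked directly. See Appendix C.

### 3.5 The trade-off is exact

**Theorem 4.** *Let $k\ge3$, $\alpha\in(0,1/2]$ and $j=\lfloor1/(2\alpha)\rfloor$. Let $d(\alpha)$ be the least dimension of a regular surrogate for $\ell^\eta$ with exponent $\alpha$. Put $\eta_k=\frac14(8k^2)^{-\log_2k}$.*

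*(a) If $0<\eta\le\eta_k$, then $d(\alpha)=D_j(k)$.*

*(b) If $0<\eta\le\eta_k$, the least dimension of a calibrated regular surrogate is $\lceil\log_2(4k/3)\rceil$.*

*(c) For every $\eta\in(0,1/2)$,*
$$\frac{(k/3)^{1/j}}{12(j+1)}-1<d(\alpha)\le jk^{1/j}+1 .$$

Part (c) shows that small smoothing matters only for the exact formula. At every smoothing level, $d(\alpha)=\Theta(k^{1/j})$ for fixed $\alpha$.

*Proof sketch.* Theorem 3 gives the upper bounds. For the lower bounds, apply Theorem 1 at $e_0$. For small $\eta$, an adversary shows that arbitrary linear queries locate a median no faster than evaluations of the distribution function. A second adversary handles all $\eta$. See Appendix D.

## 4 Applications

### 4.1 A rank test for exponents above 1/4

**Corollary 1.** *Let $L$ be a regular surrogate with exponent $\alpha>1/4$ for any target. For all $p$ and all $r,r'\in\gamma(p)$, the vector $\ell(r)-\ell(r')$ lies in the column space of $G(\Gamma(p))$. Hence*
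$$d\ge\max_{p}\ \dim\operatorname{span}\{\ell(r)-\ell(r'):r,r'\in\gamma(p)\}.$$

*Proof.* Let $W$ be the column space and $S=\gamma(p)$. Let $S(q)$ be the set of minimizers of $\langle q,\ell(\cdot)\rangle$ on $S$. Theorem 1 with $j=1$ and $\epsilon\to0$ shows that $S(q)\cap S(q')\neq\emptyset$ for any inputs with $q-q'\perp W$.

Fix $h\perp W$ and a positive vector $q$ with $\|q\|_1<1$. For small $t>0$, the sets $S(q+th)$ and $S(q-th)$ are the minimizers and maximizers of $\langle h,\ell(\cdot)\rangle$ on $S(q)$. They intersect, so this function takes a single value on $S(q)$. That value is locally constant in $q$, and hence constant. By non-redundancy, every $r\in S$ lies in some such $S(q)$. Thus $\ell(r)-\ell(r')\perp h$. ∎

Unlike the bound of [12], this rank counts labels outside the support of $p$. For example, take ordinary ordinal regression, $\ell(r)_y=|r-y|$. All $k$ reports tie at $(e_1+e_k)/2$, so the rank is $k-1$. In contrast, [8] gives a calibrated convex, differentiable surrogate in dimension one.

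### 4.2 The best exponent in a given dimension

**Corollary 2.** *Let $0<\eta\le\eta_k$ and $d\ge\log_2(4k/3)$. The best exponent of a regular surrogate for $\ell^\eta$ of dimension at most $d$ is attained. It equals $1/(2j)$ for the least $j$ with $D_j(k)\le d$. Every value $1/(2j)$ occurs for some $k$ and $d$.*

*Proof.* The first two claims follow from Theorem 4(a),(b) and the bound $\alpha\le1/2$. For the last, take $k=3\cdot2^{j-1}$ and $d=j+1$. We have $b\le2^{b-1}$, with equality only for $b\le2$. For $b\ge3$ we have $b\le3\cdot2^{b-3}$, with equality only for $b=3$. So the only feasible choice, apart from factors $1$, is $(3,2,\dots,2)$, which has $j$ factors. ∎

## 5 Discussion and Future Directions

For regular surrogates, strong IE decides calibration, and adaptivity limits the rate available in each dimension. Strong convexity at the tie is essential to the lower bounds. If the void component may be flat, our targets have calibrated surrogates in dimension one [8, Theorem 4].

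**Other targets.** Theorems 1 and 2 hold for all targets, but our matching construction is for ordinal ones. We do not know whether the best exponent in a given dimension, when positive, always has the form $1/(2j)$.

**Constants and higher smoothness.** We have optimized exponents only, and the constants in our regret bounds can grow quickly with $k$ and $j$. Our surrogates have Lipschitz gradients but need not be twice differentiable. The trade-off for $C^\infty$ surrogates remains open.

## Appendix A: From Surrogates to Protocols

**Proof of Theorem 1.** Put $F_z=\langle p^*+\lambda z,L\rangle$. There are a closed ball $B$ around $u^*$ and constants $\mu,\beta,M>0$ such that, for all small $\lambda>0$:

- on $B$, the map $G$ is $\beta$-Lipschitz and $\|G\|\le M$;
- for all $\|z\|\le4$, the function $F_z$ is $\mu$-strongly convex on $B$.

Since $\|\nabla F_z(u^*)\|\le4\lambda M$, for small $\lambda$ the minimizer $u(z)$ of $F_z$ on $B$ is interior, and so is a critical point. Note that $u(0)=u^*$ and
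$$\nabla F_{z'}(u(z))=\lambda\,G(u(z))^\top(z'-z).\tag{1}$$
With $\kappa=\beta/\mu$, strong convexity gives
$$\|G(u(z'))-G(u(z))\|\le\kappa\lambda\,\|G(u(z))^\top(z'-z)\|.\tag{2}$$

Fix $0<\delta\le n^{-1/2}$, put $K=2+6d/\delta$, and take $\lambda$ so small that $K^d\kappa\lambda<1$. Let $\bar q=q+\delta\mathbf 1$, so that $\|\bar q\|\le2$. The answer to a query on $q$ determines the answer on $\bar q$. We write $P_U$ for orthogonal projection onto $U$.

*The protocol.* Start with $z_1=0$ and $d_0=0$. At step $t$, let $G_t=G(u(z_t))$. Let $a_1,\dots,a_n$ be orthonormal left singular vectors of $G_t$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ padded by zeros. Put
$$U_t=\operatorname{span}(a_1,\dots,a_{d_{t-1}}),\qquad s_t=\sigma_{d_{t-1}+1}.$$
If $s_t=0$ or $t=j+1$, stop and output $\psi(u(z_t))$, where $\psi$ is the link from (a) or (b).

Otherwise, since at most $d$ singular values are positive, we can choose
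$$\theta_t\in\{K^i\kappa\lambda s_t:0\le i\le d\}$$
so that $(\theta_t,K\theta_t]$ contains no singular value. Let $d_t$ be the number of singular values above $\theta_t$. As $0<\theta_t<s_t$, we have $d_{t-1}<d_t\le d$. Query the vectors $a_i$ with $d_{t-1}<i\le d_t$, let $W_t$ be their span, and set
$$z_{t+1}=z_t+P_{W_t}(\bar q-z_t).$$
Throughout, $\|\bar q-z_t\|\le2$, and hence $\|z_t\|\le4$.

The protocol makes at most $d$ queries in at most $\min(j,d)$ rounds. For small $\lambda$, the threshold $\theta_1$ is below every positive singular value of $G_1=G(u^*)$. This proves the claim about the first round.

*The unqueried singular values shrink.* We have $\|G_t^\top(z_{t+1}-z_t)\|\le2s_t$, so (2) gives $\|G_{t+1}-G_t\|\le2\theta_t$. By Weyl's inequality,
$$s_{t+1}\le3\theta_t\le3K^d\kappa\lambda s_t,\qquad \sigma_{d_t}(G_{t+1})\ge(K-2)\theta_t.\tag{3}$$

*Earlier answers remain accurate.* Let $V_t=U_t\oplus W_t$. If $h\perp V_t$, then $\|G_{t+1}^\top h\|\le3\theta_t\|h\|$. By (3),
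$$\|P_{U_{t+1}}h\|\le\frac{3\|h\|}{K-2}.$$
Also $P_{V_t}(\bar q-z_{t+1})=P_{U_t}(\bar q-z_t)$. Splitting $\bar q-z_{t+1}$ along $V_t$ and its complement gives
$$\|P_{U_{t+1}}(\bar q-z_{t+1})\|\le\|P_{U_t}(\bar q-z_t)\|+\frac6{K-2}.$$
Since $U_1=\{0\}$, at the stopping step $T$ we have $\|P_{U_T}(\bar q-z_T)\|\le\delta$.

*The output is nearly optimal.* Put $\hat q=\bar q-P_{U_T}(\bar q-z_T)$. Then $\hat q\ge0$, $\|\hat q\|\le3$ and $\|\hat q-q\|\le(\sqrt n+1)\delta$. Moreover, $\hat q-z_T$ is orthogonal to $U_T$ and has norm at most $2$. So (1) gives $\|\nabla F_{\hat q}(u(z_T))\|\le2\lambda s_T$.

Let $p=(p^*+\lambda\hat q)/(1+\lambda\|\hat q\|_1)\in\Delta$. The function $F_{\hat q}$ is convex on $\mathbb R^d$, so $u(\hat q)$ minimizes it globally. Strong convexity on $B$ yields
$$R_L(u(z_T),p)\le2\lambda^2s_T^2/\mu .$$

Let $r$ be the output. In case (b), $s_T=0$: if $d$ rounds are completed, then $d$ queries have been made and no positive singular value remains. Hence $R_\ell(r,p)=0$. In case (a), (3) gives $s_T\le M(3K^d\kappa\lambda)^j$, so
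$$R_\ell(r,p)=O(\lambda^{(2j+2)\alpha})=o(\lambda)$$
uniformly in $q$.

Since $p\to p^*$ uniformly as $\lambda\to0$, we have $r\in\gamma(p^*)$ for small $\lambda$. For every $r'\in\gamma(p^*)$,
$$\langle\hat q,\ell(r)-\ell(r')\rangle=\frac{1+\lambda\|\hat q\|_1}{\lambda}\,\langle p,\ell(r)-\ell(r')\rangle\le o(1).$$
The error on $q$ is therefore at most $O(\delta)+o(1)$. Choose $\delta$ small, and then $\lambda$. ∎

## Appendix B: Sufficiency of the Quantitative Condition

**Proof of Theorem 2.** Let $\psi(u)$ be the least $r$ for which the compact set $\Gamma(\gamma_r)$ is nearest to $u$. Fix $u$ and $p$. There is a $q\in\gamma_{\psi(u)}$ with $\|u-\Gamma(q)\|\le\|u-\Gamma(p)\|$, and so
$$\|\Gamma(q)-\Gamma(p)\|\le2\sqrt{2R_L(u,p)/\mu}.$$

For $a\in[0,1]$, put $q_a=(1-a)q+ap$ and $u_a=\Gamma(q_a)$. We have
$$\langle q_a,L(u_a)\rangle\le\langle q_a,L(u_0)\rangle,\qquad \langle q,L(u_a)\rangle\ge\langle q,L(u_0)\rangle .$$
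Together these give $\langle p,L(u_a)\rangle\le\langle p,L(u_0)\rangle$. Consequently,
$$\|u_a-\Gamma(p)\|\le\sqrt{\beta/\mu}\,\|u_0-\Gamma(p)\|\le\delta_0:=\frac{\sqrt{8\beta R_L(u,p)}}{\mu}.$$
Since $R_\ell$ is bounded, it suffices to prove $R_\ell(\psi(u),p)=O(\delta^{1/j})$ for all $\delta\in(0,1]$ with $\delta\ge\delta_0$.

If $N(\Gamma(p))\le2\delta^{1/j}$, this follows from (ii). Otherwise $N(u_a)\ge\delta^{1/j}$ for every $a$. The cells $\gamma_r$ cover the segment from $q$ to $p$ by closed intervals. Hence there is a chain $\psi(u)=r_0,\dots,r_m\in\gamma(p)$, with $m<k$, in which each consecutive pair lies in some $\gamma(q_a)$. For such a pair, (i) gives
$$\langle p,\ell(r_{i-1})-\ell(r_i)\rangle\le\frac{M\|G(u_a)^\top p\|}{N(u_a)^{j-1}}\le\frac{M\beta\delta}{\delta^{(j-1)/j}}=M\beta\delta^{1/j}.$$
Summing along the chain completes the proof. ∎

## Appendix C: From Search Trees to Surrogates

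**Proof of Theorem 3.** Rescale $\ell$ so that $(c_{i+1}-c_i)_y\ge1$ for $y\neq0$. Choose $A\ge1$ with $|(c_i)_y|\le A$ for all $i,y$. Then
$$f_{i+1}-f_i\ge\tau,\qquad |f_i|\le A\tau .$$
Take $b_1,\dots,b_j$ attaining $d=D_j(k)$. We may discard factors $b_t=1$, since decreasing $j$ improves the exponent.

*The tree.* Store the keys $1,\dots,k-1$ in a search tree of depth at most $j$. Nodes of depth $t$ hold at most $b_t-1$ keys, and the root holds at least two. Such a tree exists because $b_t-1$ keys suffice to split fewer than $\prod_{s\ge t}b_s$ consecutive keys into intervals of fewer than $\prod_{s>t}b_s$ keys.

Let $t(i)$ be the depth of key $i$, the root having depth $1$. Let $\mathrm{Anc}(i)$ be the set of keys in proper ancestors of its node. Assign $b_t-1$ coordinates of $\mathbb R^d$ to depth $t$, and write $u[i]$ for the coordinate given by the depth of $i$ and its position within its node. Fix root keys $a_1<a_2$ and put
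$$x=u[a_2]-u[a_1].$$

*The surrogate.* Choose smooth, compactly supported functions $\chi,\rho,g$ on $\mathbb R$ such that:

- $\chi=1$ near $[0,3A]$;
- $\rho(z)=z$ near $[-A,A]$;
- $g=1$ near $[1/(4A),3A]$, and $g$ is supported in $(0,\infty)$.

Set $\varepsilon_1=1$. The constants $\varepsilon_2,\dots,\varepsilon_j\in(0,1]$ are chosen below. For a root key, let $\Phi_i(u)=u[i]$. For $t=t(i)\ge2$, let $\Phi_i=0$ when $x\le0$, and otherwise
$$\Phi_i(u)=\varepsilon_t\,\chi(x)\,x^{2t-2}\,\rho\!\left(\frac{u[i]}{x^{t-1}}\right)\prod_{a\in\mathrm{Anc}(i)}g\!\left(\frac{\operatorname{sgn}(a-i)\,u[a]}{\varepsilon_{t(a)}\,x^{t(a)}}\right).$$
We call the factors $g$ *gates*. Define
$$L(u)_y=\tfrac12\|u\|^2-\sum_{i=1}^{k-1}(c_i)_y\,\Phi_i(u).$$

*Regularity.* Let $t=t(i)\ge2$. On $\{x>0\}$, the function $\Phi_i/\varepsilon_t$ has the form
$$\chi(x)\,x^{2t-2}\,H(z_1/x^{e_1},\dots,z_m/x^{e_m}).$$
Here $H$ is smooth and compactly supported, $x$ and the $z_s$ are linear in $u$, and $1\le e_s\le t-1$. Each differentiation produces finitely many terms of the same form, with new $\chi$ and $H$, and lowers the power of $x$ by at most $t-1$.

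Hence $\Phi_i=O(x^{2t-2})$, $\nabla\Phi_i=O(x^{t-1})$, and the Hessian is bounded on $\{x>0\}$. The extension by zero is therefore differentiable with a Lipschitz gradient, and $\nabla\Phi_i(0)=0$. The Lipschitz constant is $\varepsilon_t$ times a number that does not depend on $\varepsilon_t,\dots,\varepsilon_j$.

Fix any $0<\nu\le1/(8A\sqrt d)$. Choose $\varepsilon_2,\dots,\varepsilon_j$ successively, so small that
$$A\sum_{t(i)\ge2}\operatorname{Lip}(\nabla\Phi_i)\le\nu,\qquad A\sum_{t(i)\ge2}\varepsilon_{t(i)}\sup_{\|u\|\le A\sqrt d+1}\big\|\nabla\big(x^{t(i)-1}u[i]\big)\big\|\le\tfrac14 .\tag{4}$$
Then $L$ is regular with $\mu=1-\nu$ and $\beta=1+\nu$. We verify Theorem 2 with $N(u)=\|u\|$.

*Condition (ii).* Fix $p$. Let $\bar u[a]=f_a$ for root keys $a$, with all other coordinates zero. Then $\|\bar u\|\le A\sqrt d\,\tau$ and $x(\bar u)\in[\tau,2A\tau]$. Every $u$ in the ball $B_p=\{u:\|u-\bar u\|\le\tau/4\}$ satisfies
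$$\tau/2\le x\le3A\tau,\qquad \tau/4\le\|u\|\le(A\sqrt d+1)\tau .\tag{5}$$
At $u=\Gamma(p)$, stationarity and (4) give $\|u-\bar u\|\le\nu\|u\|$. Thus $\|u-\bar u\|\le2\nu\|\bar u\|\le\tau/4$, and $\Gamma(p)\in B_p$. It follows that
$$R_\ell(r,p)\le kA\tau\le4kA\|\Gamma(p)\|.$$

*Condition (i).* If $\tau=0$, then $\Gamma(p)=0$. For $j\ge2$, take $w=0$. For $j=1$, every $-c_i$ is a column of $G(0)$.

If $\tau>0$, a tie is a pair $\{i,i+1\}$ with $f_i=0$. Let $P$ consist of all keys in the nodes on the path from the root to the node of $i$, inclusive. Consider
$$\tilde F(u)=\tfrac12\|u\|^2-\sum_{a\in P}\varepsilon_{t(a)}\,f_a\,x^{t(a)-1}u[a].$$
By (4), the map $u\mapsto u-\nabla\tilde F(u)$ sends $B_p$ into itself. Brouwer's theorem gives a critical point $u\in B_p$ of $\tilde F$. We claim that $u=\Gamma(p)$.

For $a\in P$, the number $u[a]/(\varepsilon_{t(a)}x^{t(a)-1})$ equals $f_a$ if $t(a)\ge2$, and is within $\tau/4$ of $f_a$ if $t(a)=1$. By (5),
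$$\frac{\operatorname{sgn}(a-i)\,u[a]}{\varepsilon_{t(a)}x^{t(a)}}\in\Big[\frac1{4A},\,3A\Big]\qquad\text{for all }a\in P\setminus\{i\}.\tag{6}$$
Also $u[i]=0$. For a root key $i$, this holds because $P$ then contains only root keys, so $u=\bar u$.

Now consider $\Phi_b$ near $u$.

- Suppose $b\in P$. Then $b$ and $i$ lie on the same side of every key in $\mathrm{Anc}(b)$. By (6), all gates equal $1$ near $u$. Moreover $\chi=1$ and $\rho$ is the identity at the relevant arguments. So $\Phi_b=\varepsilon_{t(b)}x^{t(b)-1}u[b]$ near $u$.
- Suppose $b\notin P$. The deepest node on the path that is an ancestor of $b$'s node contains either $i$ or a key strictly between $b$ and $i$. The corresponding gate has argument zero or negative. So $\Phi_b=0$ near $u$.

Thus $\langle p,L\rangle=\tilde F$ near $u$, which proves the claim.

Differentiating the same local formulas in the coordinate $u[i]$ shows that this column of $G(u)$ is
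$$-\varepsilon_{t(i)}\,x^{t(i)-1}c_i .$$
By (5), $\|u\|$ and $\|u\|/x$ are bounded uniformly in $p$. As $t(i)\le j$, we obtain $\|u\|^{j-1}c_i=G(u)w$ with $w$ uniformly bounded. This is (i). ∎

## Appendix D: Lower Bounds for Median Search

Consider $\ell^\eta$ with $S=[k]$, and restrict inputs to $\Delta'=\{q\in\Delta:q_0=0\}$. There,
$$f_i=2\sum_{y=1}^i\big((1-\eta)q_y+\eta/k\big)-1 .$$
Put $f_0=-1$ and $f_k=1$. The map $q\mapsto f$ is an affine bijection from $\Delta'$ onto the sequences whose increments are all at least $2\eta/k$. We call these sequences *valid*, and treat queries as affine functions of $f$. Both adversaries use the following observation.

**(∗)** If two valid sequences give the same answers, and $f_i\ge\delta$ for one while $f_i\le-\delta$ for the other, then the error is at least $\delta$.

Indeed, any output $r>i$ loses at least $\delta$ on the first sequence, and any $r\le i$ loses at least $\delta$ on the second.

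**Lemma 1.** *Let $0<\eta\le\eta_k$. If a protocol has error less than $2\eta/k$ on $\Delta'$, then on some input its round sizes $m_t$ satisfy $\prod_t(m_t+1)\ge k$.*

*Proof.* The adversary maintains a nonempty interval $I\subseteq[k-1]$, a number $s>0$, and an affine map $T:\mathbb R^I\to\mathbb R^{k-1}$. For every $h\in[-1,1]^I$, the sequence $f=Th$ must satisfy:

1. $f_i=sh_i$ for $i\in I$;
2. $f_i-f_{i-1}\ge s$ whenever $\{i-1,i\}\not\subseteq I$;
3. $f$ agrees with all answers given so far.

Initially $I=[k-1]$, $s=1/2$ and $Th=h/2$.

Suppose a round has $m\ge1$ queries and $|I|\ge m+1$. Composed with $T$, their linear parts span a space $W\subseteq\mathbb R^I$ of dimension at most $m$. Take $m+1$ disjoint subintervals of $I$, each of size $\lfloor|I|/(m+1)\rfloor$. Since $\operatorname{tr}P_W\le m$, one of them, $J$, has $\operatorname{tr}(P_W)_{JJ}\le m/(m+1)$.

With $Q=P_{W^\perp}$, every eigenvalue of $Q_{JJ}$ is then at least $1/(m+1)$. The map $E=Q_{IJ}Q_{JJ}^{-1}$ takes values in $W^\perp$. For $h\in[-1,1]^J$ it satisfies
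$$(Eh)|_J=h,\qquad\|Eh\|^2=h^\top Q_{JJ}^{-1}h\le(m+1)|J|\le k .$$

Let $h^\circ_i$ be the signed distance from $i$ to $J$, negative to the left of $J$, divided by $2k$. Replace $(I,s,T)$ by $(J,s',T')$, where
$$s'=\frac{s}{8k^2},\qquad T'h=T\Big(h^\circ+\frac{Eh}{8k^2}\Big).$$
The perturbation of $h^\circ$ is at most $1/(8k)$ in each coordinate. So the argument of $T$ stays in the cube, and increments inside $I$ but not inside $J$ are at least $s/(4k)\ge s'$. All sequences $T'h$ give the same answers to the new queries, and the adversary returns these. Conditions 1–3 are preserved.

Each update at least halves $|I|$, so always $s\ge\frac12(8k^2)^{-\log_2k}\ge2\eta$. Take $h^+_i=i/k$ and $h^-_i=(i-k)/k$. Both $Th^+$ and $Th^-$ are valid and agree with the history. On $I$ they are at least $2\eta/k$ and at most $-2\eta/k$, respectively.

By (∗), the protocol cannot stop in any such state. It must therefore reach a round with $|I|<m+1$. Before that round, $|I|=\lfloor(k-1)/\prod_t(m_t+1)\rfloor$. Including that round makes the product at least $k$. ∎

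**Lemma 2.** *Let $\eta\in(0,1/2)$, $j\ge1$ and $\delta=1/((j+1)k)$. If a $(j,d)$-protocol has error less than $\delta$ on $\Delta'$, then $k<3\,(12(j+1)(d+1))^j$.*

*Proof.* Suppose otherwise, and put
$$w_t=\frac{2k}{9(j+1)}\,\big(12(j+1)(d+1)\big)^{-t}.$$
Then $w_t\ge8(d+1)$ for $t<j$. Identify sequences with their piecewise linear interpolants on $[0,k]$. A *perturbation* is such a function that vanishes at $0$ and $k$ and has slopes in $[-\delta,\delta]$. Adding at most $j+1$ perturbations to $f^0(z)=2z/k-1$ leaves all slopes in $[1/k,3/k]$, so the result is valid.

After $t$ rounds, the adversary holds:

- a function $f^t$ that agrees with the answers and equals $f^0$ plus $t$ perturbations, with root $z_t$;
- a perturbation $h^t$ annihilated by the linear parts of all queries so far, with $h^t(z_t)\ge3w_t/(2k)$.

Initially, take $h^0(i)=\delta\min(i,k-i)$ at integers $i$.

Let $t<j$. Since slopes are at most $3/k$, the roots of $f^t+\theta h^t$ for $\theta\in[-1,1]$ cover an interval of length $w_t$. Inside it, place $d+1$ tent functions with disjoint interiors of support, integer breakpoints, slopes $\pm\delta$, and half-width
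$$\Big\lfloor\frac{w_t-2}{2(d+1)}\Big\rfloor\ge\frac{w_t}{8(d+1)}\ge1 .$$
At most $d$ queries are made through round $t+1$, which we treat as empty if the protocol has stopped. So some nonzero combination $h^{t+1}$ of the tents is annihilated by all their linear parts. Scale it so that a coefficient of largest magnitude is $+1$, and let $z_{t+1}$ be the peak of that tent. Then
$$h^{t+1}(z_{t+1})\ge\frac{\delta w_t}{8(d+1)}=\frac{3w_{t+1}}{2k}.$$
Choose $f^{t+1}=f^t+\theta h^t$ with root $z_{t+1}$, and answer the round according to it.

At the end, $z_j$ is an integer and $h^j(z_j)\ge\delta$. Applying (∗) to $f^j\pm h^j$ gives a contradiction. ∎

**Proof of Theorem 4.** We have $1/(2j+2)<\alpha\le1/(2j)$, so Theorem 3 gives $d(\alpha)\le D_j(k)$. Taking all $b_t=\lceil k^{1/j}\rceil$, and raising $b_1$ to $3$ if necessary, gives the upper bound in (c). Taking $b_1=3$ followed by $\lceil\log_2(k/3)\rceil$ factors $2$ gives the upper bound in (b).

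For the lower bounds, apply Theorem 1 at $p^*=e_0$, where all reports tie. In (b), use its second case, with $j=d$. We obtain $(j,d)$-protocols with arbitrarily small error. Lemma 2 now proves (c).

For (a) and (b), we first arrange that the first round has at least two queries. Every $q\in\Delta'$ has $|\gamma(q)|\le2<k$. Strong IE therefore gives $\Gamma(q)\ne u^*$, that is, $G(u^*)^\top q\neq0$. If $G(u^*)$ has rank at least two, the first round already has at least two queries.

Otherwise its column space is spanned by a vector $v$ with $\langle v,q\rangle\ne0$ throughout $\Delta'$. Scale $v$ so that $v_y\ge1$ for all $y\ne0$, and run the protocol on $q/\langle v,q\rangle$. Its first answer is now known in advance. It must have a second round, because a constant output cannot have small error. We simulate it on $q$ by asking $v$ together with the second-round queries, and dividing all answers by $\langle v,q\rangle$. This adds no queries or rounds, and multiplies the error by at most $\max_yv_y$.

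In either case, Lemma 1 gives round sizes with
$$m_1\ge2,\qquad\sum_tm_t\le d,\qquad\prod_t(m_t+1)\ge k,$$
over at most $j$ rounds. Hence $d\ge D_j(k)$, which proves (a). Finally, $m_1+1\le3\cdot2^{m_1-2}$ and $m_t+1\le2^{m_t}$. So $k\le3\cdot2^{d-2}$, which proves (b). ∎
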